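# Limits of Learning Linear-Leontief Markets using Aggregate Demand Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Bei, Chen, Garg, Hoefer, and Sun (2016) showed that polynomially many aggregate demand queries suffice to learn a Fisher market with $n$ buyers and $m$ goods if all utilities are linear, or if all are Leontief. We ask how far this extends when the two forms are combined, so that each buyer purchases the cheapest of several recipes of complementary goods.

Our main result is a superpolynomial lower bound with an asymptotically exact exponent. Fix $k,A\ge2$, and let every recipe have at most $k$ goods and integer coefficients at most $A$. One such buyer can be learned with polynomially many queries. Learning the aggregate demand of $n$ such buyers takes $m^{(1\pm o(1))k\log_2 n}$ queries, for $n\to\infty$ and $\log n\le m^{o(1)}$. The lower bound holds for adaptive randomized learners and unit budgets, even if each query returns all individual demands without names.

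We complement this with a polynomial-time algorithm for Fisher markets with integer parameters in which linear and Leontief functions are nested to any depth and each good occurs at most once per buyer.

## 1 Introduction

Consider a seller who wants to understand the $n$ buyers of its $m$ divisible goods. It can experiment with prices, but each experiment reveals only the total quantity demanded of each good. How much harder is this than experimenting with one buyer at a time?

For the standard utility classes, the difference is polynomial. Balcan et al. (2014) learn a single linear or Leontief buyer efficiently. Bei et al. (2016) learn entire linear, Leontief, and CES Fisher markets from aggregate demand. These results suggest that a population might be learnable whenever its members are.

We show that this fails as soon as buyers can substitute between *pairs* of complementary goods, such as a printer and a matching cartridge. Each buyer on its own remains easy to learn. For the population, every doubling of the number of buyers multiplies the number of queries by roughly $m^2$.

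The construction needs a good to appear in several alternatives of the same buyer. We also show that, without such repetition, the polynomial bounds for linear and Leontief markets extend to arbitrary nestings of the two forms.

### 1.1 Preliminaries

A *Fisher market* has goods $1,\dots,m$ and at most $n$ buyers. Buyer $i$ has a budget $b_i$ and a finite nonempty set $W_i$ of *recipes*, which are nonzero vectors in $\mathbb R_+^m$. Its *linear-Leontief utility* is

$$u_i(\mathbf x)=\max\Big\{\sum_{\mathbf w\in W_i}\alpha_{\mathbf w}\ \Big|\ \sum_{\mathbf w\in W_i}\alpha_{\mathbf w}\mathbf w\le \mathbf x,\ \alpha\ge0\Big\}.$$

Every nonzero entry of a recipe has the form $1/a$, and we call $a$ a *coefficient*. Coefficients and budgets are positive $L$-bit integers. A market has *width* $k$ if each recipe has at most $k$ nonzero entries. Width 1 gives the linear utilities, and $|W_i|=1$ gives the Leontief utilities.

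At prices $\mathbf p>0$, recipe $\mathbf w$ costs $\mathbf w\cdot\mathbf p$. The *demand set* of buyer $i$ is the convex hull of the bundles $b_i\mathbf w/(\mathbf w\cdot\mathbf p)$, taken over its cheapest recipes. A query at $\mathbf p$ returns the sum $Z(\mathbf p)$ of one demanded bundle per buyer.

The learner knows $n,m,L$ and the class of markets under consideration. Our algorithms allow arbitrary tie-breaking. Our lower bound holds for every oracle whose answer depends only on $\mathbf p$ and the multiset of demand sets.

A price vector is *generic* if distinct recipes allowed in the class have distinct costs. Two markets are *equivalent* if their aggregate demands agree at all generic prices. To *learn the aggregate demand* is to determine the market up to equivalence. This is a weaker goal than recovering the buyers. Logarithms are to base 2.

### 1.2 Our Contribution

Let $d=\lfloor\log n\rfloor\ge1$, $k\ge2$, and $m\ge2kd$. Theorem 1 shows that learning the aggregate demand of a market of width $k$ requires

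$$\tfrac13\,\lfloor m/(kd)\rfloor^{kd}$$

queries, even with unit budgets and coefficients 1 and 2. We construct this many markets, up to the factor $1/3$, together with one reference market. At any given price, all but at most one of them look exactly like the reference market with its buyers permuted.

Theorem 2 gives a matching non-adaptive upper bound for fixed width and bounded coefficients. It counts queries and makes no claim about running time. Its proof shows that aggregate demand is determined by the submarkets with about $k\log n$ goods. For example, when $m=n$ and coefficients are 1 or 2, the query complexity jumps from polynomial at width 1 to $n^{(2+o(1))\log n}$ at width 2.

Theorem 3 treats nested utilities of arbitrary depth and width, in which each good occurs at most once. Different buyers may have different, unknown trees. We recover all utilities up to scaling, with the total budget of each, in time polynomial in $n,m,L$. This class contains both the linear and the Leontief Fisher markets of Bei et al., although our polynomial is larger than theirs.

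### 1.3 Related Work

The closest work is that of Bei et al. (2016), whose query model we use. They prove upper bounds of $O(n^2m+nmL)$ for linear Fisher markets and $O(n^3m)$ for Leontief and CES Fisher markets, and give no lower bounds. Our Lemma 5 is a local, univariate version of their interpolation method for Leontief demand.

Goldberg, Lock, and Marmolejo-Cossío (2022) efficiently learn populations of unit-demand buyers by finding one buyer at a time and removing it. Our algorithm has the same outer loop. They also prove superpolynomial lower bounds for strong substitutes demand, using bids of negative weight to cancel other bids. Budgets in a Fisher market are positive, so such cancellation is unavailable.

Linear markets with 0/1 utilities are related to coverage functions and sparse multilinear polynomials. Quasi-polynomial bounds are classical for *non-adaptive* interpolation of sparse polynomials over $\mathbb F_2$ (Clausen et al. 1991; Roth and Benedek 1991). With positive real weights, adaptivity gives polynomial bounds (Chakrabarty and Huang 2012; Erginbas et al. 2026). Our lower bound holds despite both positivity and adaptivity.

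Hiding one large set behind many pairs is a known technique for monotone DNF formulas and hypergraphs (Angluin 1988; Angluin and Chen 2006). A single block of our construction is a market version of that gadget, and for fixed $k$ it yields only a polynomial bound. The new ingredient is a coupling of $\log n$ blocks across the buyers, which forces the learner to guess all hidden sets at once.

Our Lemma 3 uses the expansion along the first clause familiar from switching lemmas (Håstad 1986). Lemma 8 uses the algorithm of Angluin, Hellerstein, and Karpinski (1993) for read-once formulas.

## 2 Utilities of Bounded Width

### 2.1 A Lower Bound

Let $k\ge2$, $d=\lfloor\log n\rfloor\ge1$, and $s=\lfloor m/(kd)\rfloor\ge2$.

**Goods and recipes.** Form $d$ disjoint *blocks* of goods, indexed by $\ell\in\mathbb Z_d$. Each block consists of $k$ disjoint *slots* of $s$ goods. Any remaining goods are unused. There are two kinds of recipes.

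- A *pair* has half a unit of each of two distinct goods from one slot.
- A *transversal* of block $\ell$ has one unit of one good from each slot of that block.

**The markets.** There is one buyer with budget 1 for each $\mathbf y\in\mathbb F_2^{d}$. Every buyer has all pairs. In the reference market $\mathcal M_0$, buyer $\mathbf y$ has all transversals of block $\ell$ if $y_\ell=1$, and none of them otherwise.

Let $T=(T_\ell)_{\ell\in\mathbb Z_d}$ select one transversal from each block. There are $s^{kd}$ such tuples. The market $\mathcal M_T$ agrees with $\mathcal M_0$, except that

$$\text{buyer }\mathbf y\text{ has }T_\ell\quad\Longleftrightarrow\quad y_\ell+y_{\ell+1}=1\text{ in }\mathbb F_2 .$$

For prices $\mathbf p>0$, let $R_\ell(\mathbf p)$ be the transversal that takes the cheapest good in each slot of block $\ell$, breaking ties by index. Write $R(\mathbf p)=(R_\ell(\mathbf p))_\ell$.

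**Lemma 1.** *If $R(\mathbf p)\ne T$, then $\mathcal M_0$ and $\mathcal M_T$ have the same multiset of demand sets at $\mathbf p$.*

*Proof.* Consider a transversal of block $\ell$ other than $R_\ell(\mathbf p)$. It contains a good $j$ whose slot has another good $j'$ with $p_{j'}\le p_j$. Since $k\ge2$, its cost is strictly greater than $p_j\ge(p_j+p_{j'})/2$. Every buyer has the pair on $j,j'$, so this transversal is cheapest for nobody.

A buyer's demand set therefore depends only on which of the $d$ recipes $R_\ell(\mathbf p)$ it has. For buyer $\mathbf y$, the indicator vector of these recipes is $\mathbf y$ in $\mathcal M_0$. In $\mathcal M_T$ it is $\pi(\mathbf y)$, where

$$\pi(\mathbf y)_\ell=\begin{cases}y_\ell+y_{\ell+1}&\text{if }R_\ell(\mathbf p)=T_\ell,\\ y_\ell&\text{otherwise.}\end{cases}$$

It remains to show that the linear map $\pi$ is a bijection. Suppose $\pi(\mathbf y)=\mathbf 0$. Some index $\ell$ has $R_\ell(\mathbf p)\ne T_\ell$, and there $y_\ell=0$. At every index $\ell'$ we have $y_{\ell'}=0$ or $y_{\ell'}=y_{\ell'+1}$. Going backwards around the cycle from $\ell$ gives $\mathbf y=\mathbf 0$. □

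**Lemma 2.** *No market $\mathcal M_T$ is equivalent to $\mathcal M_0$.*

*Proof.* Give price 1 to the goods occurring in $T$ and price $2k$ to all others. Each $T_\ell$ costs $k$, and every other recipe costs at least $k+1/2$. Move to a sufficiently close generic price.

A buyer that has some $T_\ell$ now buys only goods of $T$. All other buyers purchase the same cheapest pair, which contains a good outside $T$. In $\mathcal M_0$ there is one such buyer, namely $\mathbf y=\mathbf 0$. In $\mathcal M_T$ there are two, namely $\mathbf 0$ and $\mathbf 1$. The aggregate demand for that good therefore differs by a factor of 2. □

**Theorem 1.** *Let $k,n\ge2$, $d=\lfloor\log n\rfloor$, and $m\ge2kd$. Suppose an adaptive randomized algorithm learns, with probability at least $2/3$, the aggregate demand of every market of width $k$ with unit budgets and coefficients in $\{1,2\}$. Then it makes at least $\frac13\lfloor m/(kd)\rfloor^{kd}$ queries in the worst case. This holds even if each query returns the multiset of all demand sets.*

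*Proof.* Suppose the algorithm makes at most $q$ queries. Fix its random bits and run it on $\mathcal M_0$. Its queries produce at most $q$ tuples $R(\mathbf p)$. By Lemma 1, its run on $\mathcal M_T$ is identical for every other $T$.

Thus, for uniformly random $T$, the two runs have the same output with probability at least $1-q/s^{kd}$. By Lemma 2, one of them is then wrong. The two error probabilities sum to at most $2/3$, so $q\ge s^{kd}/3$. □

**Remark.** If demands carried names, $ds^k\le m^k$ queries would identify every buyer in these markets. One prices the goods of each transversal in turn at 1, and all other goods at $2k$.

**Remark.** The bound also holds for exchange markets with known endowments. Give every agent a $2^{-d}$ share of each good. This multiplies all budgets and demands by the known number $2^{-d}\sum_jp_j$.

### 2.2 A Matching Upper Bound

Let $D$ be the largest integer with $2^{D/k}\le 2nD+1$. For fixed $k$ and growing $n$, we have $D=k\log n+O(\log\log n)$.

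**Counting monomials.** A *list of width $k$* on Boolean variables $z_1,\dots,z_t$ is a sequence of entries $(X,\mathbf v)$, where $X$ is a set of at most $k$ variables and $\mathbf v$ is a vector. Its value is the vector of the first entry whose variables are all 0, or $\mathbf 0$ if there is no such entry. Fixing some variables yields another list of width $k$.

Put $\lambda=2^{1/k}-1$, and give each monomial of degree $r$ the weight $\lambda^r$. For a vector-valued function $g$ on $\{0,1\}^t$, let $\psi(g)$ be the total weight of the nonconstant monomials that have a nonzero coefficient in its multilinear expansion. Clearly $\psi(g\pm g')\le\psi(g)+\psi(g')$.

**Lemma 3.** *Every list $g$ of width $k$ on $t$ variables satisfies $\psi(g)\le t$.*

*Proof.* We use induction on $t$. Constant functions have $\psi=0$. Otherwise, rename the variables so that the first entry is $(\{z_1,\dots,z_r\},\mathbf v)$, with $1\le r\le k$. Let $g_j$ be obtained by fixing $z_1=\dots=z_{j-1}=0$ and $z_j=1$. Then

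$$g=\mathbf v+\sum_{j=1}^r z_j\prod_{j'<j}(1-z_{j'})\,(g_j-\mathbf v).$$

By induction, the monomials of $g_j-\mathbf v$, including the constant one, have total weight at most $1+(t-1)=t$. Hence

$$\psi(g)\le t\sum_{j=1}^r\lambda(1+\lambda)^{j-1}=t\big((1+\lambda)^r-1\big)\le t.\qquad\square$$

**Reducing to small submarkets.** For a set $U$ of goods, let $Z^U(\mathbf p)$ be the aggregate demand when buyers may use only recipes supported in $U$. A buyer with no such recipe buys nothing.

**Lemma 4.** *Consider two markets of width $k$ with at most $n$ buyers each, and a generic price $\mathbf p$. If they have the same $Z^U(\mathbf p)$ for all $|U|\le D$, then they have the same $Z(\mathbf p)$.*

*Proof.* Suppose not, and choose an inclusion-minimal set $U$ on which they differ. Let $t=|U|>D$, and let $\mathbf v\ne\mathbf 0$ be the difference. Describe a subset of $U$ by variables $z_j$ for $j\in U$, where $z_j=1$ means that good $j$ is withdrawn.

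As a function of $\mathbf z$, each buyer's demand is a list of width $k$. Its entries are the buyer's recipes supported in $U$, in order of cost. The difference $G$ of the two aggregate demands is thus a signed sum of at most $2n$ lists, and Lemma 3 gives $\psi(G)\le2nt$.

By minimality, $G=\mathbf v\prod_{j\in U}(1-z_j)$. Every monomial occurs in this product, so $\psi(G)=(1+\lambda)^t-1=2^{t/k}-1$. We obtain $2^{t/k}\le2nt+1$, contradicting $t>D$. □

**Theorem 2.** *The aggregate demand of a Fisher market of width $k$ with coefficients at most $A$ can be learned deterministically with at most $\big(m(DA)^{2k}\big)^D$ non-adaptive queries.*

*Proof.* There are at most $m^D$ nonempty sets $U$ of size at most $D$. Fix one. At most $(DA)^k$ possible recipes are supported in $U$. The hyperplanes on which two of them have equal cost divide $\mathbb R_{>0}^U$ into at most $(DA)^{2kD}$ open cells, since $h$ hyperplanes in dimension at most $D$ create at most $(h+1)^D$ cells.

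On each cell, $Z^U$ is a rational function of the prices. The class contains finitely many markets. So the cell contains a rational point $\mathbf p$ at which any two of their functions differ, unless they agree on the whole cell.

Query this point, giving all goods outside $U$ a price $H$. For large $H$, a buyer with a recipe supported in $U$ uses its cheapest such recipe. The demand of any other buyer is $O(1/H)$, however ties are broken. There are finitely many possible values of $Z^U(\mathbf p)$, so for a sufficiently large $H$, fixed in advance, the answer identifies this value.

One query per cell thus determines $Z^U$ at all generic prices. Lemma 4 finishes the proof. □

Taking $n=1$ shows that, for fixed $k$ and $A$, the demand of one buyer can be learned with polynomially many queries. For growing $n$, the two theorems give the following.

**Corollary 1.** *Fix $k,A\ge2$, and let $n\to\infty$ with $\log n\le m^{o(1)}$. Learning the aggregate demand of Fisher markets of width $k$ with coefficients at most $A$ has query complexity $m^{(1\pm o(1))k\log n}$, with or without adaptivity and randomization.*

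*Proof.* Both $kd$ and $D$ equal $(1\pm o(1))k\log n$, and both are at most $m^{o(1)}$. □

## 3 Nested Utilities

A *nested utility* is given by a rooted tree whose leaves are distinct goods, not necessarily all of them. Leaf $j$ has value $a_jx_j$, and each inner node takes either the sum or the minimum of its children.

To form a recipe, start at the root and follow one child at each sum node and all children at each minimum node. Take $1/a_j$ units of every good $j$ reached. The cost of a cheapest recipe is computed by the *cost tree*. It has value $p_j/a_j$ at leaf $j$, a min-gate for each sum node, and a plus-gate for each minimum node.

Two distinct recipes of a buyer diverge at some min-gate, so neither support contains the other. In particular, every recipe is the unique cheapest one at some positive price, and the utility determines the recipe set.

### 3.1 Isolating a Buyer

We will simulate experiments with one buyer by passing to smaller and smaller groups of buyers who agree on all answers so far. The first tool is proved in Appendix A. A *direction* is a recipe up to positive scaling.

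**Lemma 5.** *Let $\mathbf p\ge0$ be rational and let $C$ be a set of goods. One can assign to each buyer a recipe $\mathbf v$ that is cheapest at $\mathbf p$ and, subject to this, minimizes $\sum_{j\notin C}v_j$, so that the assigned directions and the total budget on each are computable in polynomial time with $2n+1$ queries. All demands at the queried prices are unique.*

Fix a direction $\mathbf w$, called the *anchor*, and let $C$ be its support. For $\mathbf p\ge0$, let $S(\mathbf p)$ be the set of buyers that have a multiple of $\mathbf w$ among their cheapest recipes. Let $F(\mathbf p)$ be their total budget.

A buyer that has the anchor has no other recipe supported in $C$. So $F(\mathbf p)$ is the budget that Lemma 5 reports for direction $\mathbf w$, and we can evaluate it.

**Creating ties.** Call $\mathbf p$ *balanced* if $S(\mathbf p)\neq\emptyset$ and, for each buyer in $S(\mathbf p)$, all of its recipes have the same cost.

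Procedure TIGHTEN takes an integer vector $\mathbf p\ge0$ with $S(\mathbf p)\ne\emptyset$. For each $j\notin C$ in turn, it lowers $p_j$ to the least nonnegative value for which $S$ is nonempty. It then multiplies the vector by its least common denominator.

**Lemma 6.** *TIGHTEN runs in polynomial time and returns a balanced integer vector $\mathbf p'$ with $S(\mathbf p')\subseteq S(\mathbf p)$ and $\|\mathbf p'\|_\infty\le2^{mL}\|\mathbf p\|_\infty$.*

*Proof.* Lowering a price outside $C$ leaves the anchor's cost unchanged, so it can only shrink $S$. Membership in $S$ is a closed condition, so the least values exist. The final scaling does not change $S$.

Take any $i\in S(\mathbf p')$. This buyer belongs to $S$ throughout, and each new price is the least value that keeps it there. Let $\Pi<2^{mL}$ be the product of its leaf coefficients $a_{ij}$. Initially, all its leaf values $p_j/a_{ij}$ are integer multiples of $1/\Pi$.

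A new price $p_j$ is either zero or makes a recipe containing $j$ tie with the anchor. In the latter case, the new leaf value is a signed sum of other leaf values. Hence all leaf values, and all prices, remain integer multiples of $1/\Pi$. Each new price can therefore be found by binary search on $F$, followed by continued-fraction rounding. The final scaling factor is at most $\Pi$.

Suppose that, just before scaling, two recipes of $i$ have different costs. Then some min-gate has a child whose value exceeds that of the gate. No cheapest recipe passes through this child, so no good below it is in $C$. Its value is positive, so some good $j$ below it has a positive price.

Lowering $p_j$ slightly changes neither the gate's value nor the anchor's cost, and keeps $i$ in $S$. When $j$ was processed, the other prices outside $C$ were at least as high. The lower value was therefore feasible then as well, a contradiction. □

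**Combining two experiments.** At a balanced price, we can ask a new question while retaining the current group.

**Lemma 7.** *Let $\mathbf p,\mathbf q\ge0$ be integer vectors, with $\mathbf p$ balanced, and let $K=2^{mL}(\|\mathbf q\|_1+1)$. Then*

$$S(K\mathbf p+\mathbf q)=S(\mathbf p)\cap S(\mathbf q).$$

*Proof.* If $i\in S(\mathbf p)$, all its recipes tie at $\mathbf p$. Its cheapest recipes at $K\mathbf p+\mathbf q$ are therefore those at $\mathbf q$.

If $i\notin S(\mathbf p)$, either it does not have the anchor, or another recipe is cheaper at $\mathbf p$ by at least $2^{-mL}$. Recipe entries lie in $[0,1]$, so $\mathbf q$ changes a cost difference by at most $\|\mathbf q\|_1<K2^{-mL}$. Hence $i\notin S(K\mathbf p+\mathbf q)$. □

### 3.2 Fisher Markets with Nested Utilities

We use the following result of Angluin, Hellerstein, and Karpinski (1993).

**Fact 1.** *Given membership queries to a monotone read-once AND/OR formula on a subset of $m$ known variables, a deterministic algorithm finds an equivalent monotone read-once formula in time polynomial in $m$.*

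**Lemma 8.** *Suppose we know the direction $\mathbf w$ of one recipe of a nested buyer, and can ask whether it is among the cheapest at any integer vector $\mathbf q\ge0$. Then a deterministic polynomial-time algorithm finds the buyer's utility up to scaling.*

*Proof.* Rational questions can be scaled to integer ones. Scale the utility so that the first nonzero entry of $\mathbf w$ is 1. Leaf $j$ of the cost tree then has value $\omega_jq_j$, where $\omega_j$ is a ratio of two positive $L$-bit integers. We know $\omega_j$ on the support $C$ of $\mathbf w$.

At each min-gate visited by $\mathbf w$, call the children it does not follow *side branches*. For a side branch $\mu$, let $c_\mu$ be its value, and let $C_\mu\neq\emptyset$ be the set of goods of $C$ below its parent. Side branches partition the leaves outside $C$, and any two sets $C_\mu$ are nested or disjoint.

The buyer's recipes are obtained from $\mathbf w$ by choosing side branches with pairwise disjoint sets $C_\mu$ and exchanging each $C_\mu$ for a recipe of $\mu$. Consequently, $\mathbf w$ is cheapest exactly when

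$$c_\mu(\mathbf q)\ge\sum_{g\in C_\mu}\omega_gq_g\qquad\text{for every side branch }\mu.\tag{1}$$

*Finding the shape.* Price the goods of $C$ at 1, and every other good at either 0 or $H=m2^{2L}$. Then (1) fails exactly when some side branch has a recipe consisting of free goods. One question, with all goods outside $C$ free, tests whether a side branch exists. If none does, $\mathbf w$ is the only recipe.

Otherwise, failure of (1) is a monotone read-once formula in the variables "good $j$ is free". Fact 1 finds an equivalent formula $\varphi$. Its minimal satisfying sets are the supports of the recipes of the side branches.

*Finding the weights.* Let $j$ be a variable of $\varphi$, lying in side branch $\mu$. Choose a minimal satisfying set $X$ containing $j$. For $g\in C$, set $q_g=1$ and $q_j=t$. Price the other goods of $C\cup X$ at 0, and all remaining goods at $H$.

Every side-branch recipe with support other than $X$ costs at least $m2^L$. Thus (1) holds for all $t\ge0$ if $g\notin C_\mu$, and exactly for $t\ge\omega_g/\omega_j$ if $g\in C_\mu$. Testing $t=0$ for each $g$ reveals $C_\mu$, which we call the *label* of $j$. A binary search then gives $\omega_j$.

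*Assembling the tree.* Let $\mathcal L$ consist of $C$, its singletons, and all labels. For $Y\in\mathcal L$, let $f_Y=\min\{c_\mu\mid C_\mu=Y\}$, with $\min\emptyset=\infty$. To obtain a cost tree for $f_Y$, set the variables of $\varphi$ with other labels to false and simplify. Then read OR as min and AND as plus, and attach the weights.

Define $c_{\{g\}}=\min(f_{\{g\}},\omega_gq_g)$. For larger $Y$, define $c_Y=\min(f_Y,\sum_{Y'}c_{Y'})$, where $Y'$ ranges over the maximal proper subsets of $Y$ in $\mathcal L$. The cost tree $c_C$ permits exactly the exchanges described above, so it has the buyer's recipes. □

We now combine these tools. Once a utility and its total budget are known, we subtract their demand from all later answers. This is possible because demands at our queried prices are unique. Below, $S$ and $F$ refer to the remaining buyers.

> **Algorithm 1: NESTED-FISHER $(n,m,L)$**
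>
> While the remaining buyers have nonzero demand:
>
> 1. Apply Lemma 5 at $\mathbf p=\mathbf 1$ with $C=\emptyset$, and choose any reported direction as the anchor.
> 2. Set $\mathbf p\leftarrow\text{TIGHTEN}(\mathbf p)$.
> 3. Run the algorithm of Lemma 8. When it asks about $\mathbf q$, evaluate $F(K\mathbf p+\mathbf q)$, with $K$ as in Lemma 7.
>    - If the value is 0, answer *no*.
>    - Otherwise, answer *yes* and set $\mathbf p\leftarrow\text{TIGHTEN}(K\mathbf p+\mathbf q)$.
> 4. Output the resulting utility with budget $F(\mathbf p)$, and remove these buyers.

**Theorem 3.** *In a Fisher market with nested utilities, all utilities up to scaling, and the total budget of each, can be learned deterministically with time and queries polynomial in $n,m,L$.*

*Proof.* Consider one iteration. By Lemmas 6 and 7, $\mathbf p$ is balanced before each question, and $S(\mathbf p)$ remains nonempty and never gains a buyer.

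If the answer is *no*, then no current member of $S(\mathbf p)$ lies in $S(\mathbf q)$. If it is *yes*, then every member of the updated set does. At all times, therefore, every buyer in $S(\mathbf p)$ is consistent with all answers given.

By Lemma 8, the simulation ends in polynomial time and returns the utility of every buyer in the final set, up to scaling. Conversely, all remaining buyers with that utility have the same recipes up to scaling, and so belong to this set. Hence $F(\mathbf p)$ is the correct total budget.

Each question lengthens the entries of $\mathbf p$ by $O(mL+\log(\|\mathbf q\|_1+1))$ bits, so all numbers have polynomial length. Each iteration removes a buyer, so there are at most $n$ iterations. □

**Remark.** Allowing each good to occur twice rules out such a theorem, even for one buyer. In Section 2.1, take one block with $s=2$ and $k=m/2$, for even $m\ge4$. Consider a buyer with all pairs and at most one transversal. Each good lies in at most two recipes, and a query can detect only the transversal $R(\mathbf p)$. Thus $\Omega(2^{m/2})$ queries are needed. This is the market form of the example of Angluin (1988).

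## References

Angluin, D. 1988. Queries and concept learning. *Machine Learning* 2(4):319–342.

Angluin, D., and Chen, J. 2006. Learning a hidden hypergraph. *J. Machine Learning Res.* 7:2215–2236.

Angluin, D.; Hellerstein, L.; and Karpinski, M. 1993. Learning read-once formulas with queries. *J. ACM* 40(1):185–210.

Balcan, M.-F.; Daniely, A.; Mehta, R.; Urner, R.; and Vazirani, V. V. 2014. Learning economic parameters from revealed preferences. In *Proc. 10th WINE*, 338–353.

Bei, X.; Chen, W.; Garg, J.; Hoefer, M.; and Sun, X. 2016. Learning market parameters using aggregate demand queries. In *Proc. 30th AAAI*.

Chakrabarty, D., and Huang, Z. 2012. Testing coverage functions. arXiv:1205.1587.

Clausen, M.; Dress, A.; Grabmeier, J.; and Karpinski, M. 1991. On zero-testing and interpolation of $k$-sparse multivariate polynomials over finite fields. *Theoret. Comput. Sci.* 84(2):151–164.

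Erginbas, Y. E.; Kang, J. S.; Polito, E.; and Ramchandran, K. 2026. Adaptive sparse Möbius transforms for learning polynomials. arXiv:2602.06246.

Goldberg, P. W.; Lock, E.; and Marmolejo-Cossío, F. 2022. Learning strong substitutes demand via queries. *ACM Trans. Econom. Comput.* 10(2).

Håstad, J. 1986. Almost optimal lower bounds for small depth circuits. In *Proc. 18th STOC*, 6–20.

Lenstra, A.; Lenstra, H.; and Lovász, L. 1982. Factoring polynomials with rational coefficients. *Math. Ann.* 261:515–534.

Roth, R. M., and Benedek, G. M. 1991. Interpolation and approximation of sparse multivariate polynomials over GF(2). *SIAM J. Comput.* 20(2):291–314.

## A Proof of Lemma 5

Here "polynomial" refers to $n,m,L$ and the encoding length of $\mathbf p$. We repeatedly use that a nonzero rational number of polynomial length has absolute value between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

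**Removing ties.** Set $p'_j=p_j+\eta^{j+1}$ for $j\in C$, and $p'_j=p_j+\eta+\eta^{j+1}$ for $j\notin C$. For distinct recipes $\mathbf v,\mathbf v'$ of one buyer, $(\mathbf v-\mathbf v')\cdot\mathbf p'$ is a nonzero polynomial in $\eta$. Its coefficients, in increasing order of degree, are

$$(\mathbf v-\mathbf v')\cdot\mathbf p,\qquad\sum_{j\notin C}(v_j-v'_j),\qquad v_1-v'_1,\ \dots,\ v_m-v'_m .$$

They have polynomial length. Hence one sufficiently small $\eta>0$ of polynomial length makes the sign of every such difference equal to that of its first nonzero coefficient. Each buyer $i$ then has a unique cheapest recipe $\mathbf v_i$ at $\mathbf p'>0$, and this recipe has the required properties.

**Separating directions.** Let $\mathbf h=(H,H^2,\dots,H^m)$. If $\mathbf v_i$ and $\mathbf v_{i'}$ are not parallel, then

$$\frac{\mathbf v_i}{\mathbf v_i\cdot\mathbf p'}-\frac{\mathbf v_{i'}}{\mathbf v_{i'}\cdot\mathbf p'}$$

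is a nonzero vector of polynomial length. For a sufficiently large $H$ of polynomial length, no such vector is orthogonal to $\mathbf h$. Thus the positive numbers $\theta_i=(\mathbf v_i\cdot\mathbf p')/(\mathbf v_i\cdot\mathbf h)$ coincide exactly for parallel recipes.

**Interpolating.** The cost gaps at $\mathbf p'$ have polynomial length. So we can choose $\tau_0>0$ of polynomial length such that each $\mathbf v_i$ stays uniquely cheapest at $\mathbf p'+\tau\mathbf h$ for $0\le\tau\le\tau_0$. On this interval,

$$Z(\mathbf p'+\tau\mathbf h)=\sum_i\frac{b_i}{\tau+\theta_i}\cdot\frac{\mathbf v_i}{\mathbf v_i\cdot\mathbf h}.$$

Each coordinate is a quotient of polynomials of degree at most $n$. Its values at $2n+1$ points determine it, because the cross-difference of two such quotients has degree at most $2n$. We query $2n+1$ equally spaced points and recover each coordinate by solving a linear system and cancelling common factors.

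The poles are rational, so factoring the denominators finds them in polynomial time (Lenstra, Lenstra, and Lovász 1982). The vector of residues at $-\theta_i$ is a positive multiple of $\mathbf v_i$. Its inner product with $\mathbf h$ is the total budget assigned to that direction. □
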